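\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\fQ}{\mathfrak Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Hidden Hopf bifurcation in interval systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar differential equations whose coefficients lie in intervals depending on a parameter. We show that every continuous choice of coefficients may undergo the Hopf bifurcation even though both ends of the parameter range are stable and a stable choice exists at each parameter value. An example of order eight is given. The cause is the topology of the set of Hurwitz members of an interval polynomial. We prove that, in sufficiently high degree, this set can have the homotopy type of any finite simplicial complex. For a class of systems with simple non-resonant imaginary roots, deciding whether the bifurcation is unavoidable is PSPACE-complete with one parameter, the order being part of the input, and is undecidable with two parameters.
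\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
When the coefficients of a model are known only within tolerances, one wants to know which bifurcations occur for all their admissible values. Consider the equation
\begin{equation}\label{eq:ode}
P_\alpha(\partial)y=r(\alpha,y,y',\dots,y^{(n-1)}),\qquad \partial=d/dt,
\end{equation}
where $r$ collects the terms of higher order at zero. The polynomial $P_\alpha$ depends continuously on the parameter $\alpha$ and is known only to belong to an {\it interval polynomial}
\begin{equation}\label{eq:family}
\fQ(\alpha)=J_0(\alpha)+J_1(\alpha)\lambda+\dots+J_{n-1}(\alpha)\lambda^{n-1}+\lambda^n .
\end{equation}
This means that its coefficients range independently over the compact intervals $J_i(\alpha)$. Each such equation is a {\it selector} of the interval system \eqref{eq:family}.

Hooton, Balanov, Krawcewicz and Rachinskii \cite[Theorem 3.7]{HBKR} gave conditions under which all selectors undergo the Hopf bifurcation. They exclude zero roots, restrict resonances, and require the system to be hyperbolic at the two ends of the parameter range, with different numbers of unstable roots. The last condition is checked by Kharitonov's theorem \cite{Kh} and a variant of it.

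We ask whether the bifurcation can be unavoidable when no parameter value forces a change in the number of unstable roots. Suppose that both ends are stable and that every $\fQ(\alpha)$ has a stable member. Can one then pass through the whole range without a bifurcation? If one cannot, we call the bifurcation {\it hidden}.

Kharitonov's theorem suggests that a box of coefficients meets the stability region in a simple way, and so that hidden bifurcations should not exist. The goal of this paper is to show that they do exist and to determine how hard they are to detect. The stable part of an interval polynomial can be disconnected in degree eight (Example \ref{ex:eight}). In higher degrees it can have the homotopy type of any finite simplicial complex (Theorem \ref{thm:univ}). For systems obtained by shrinking a fixed box, with simple non-resonant imaginary roots, detection is PSPACE-complete with one parameter (Theorem \ref{thm:pspace}) and undecidable with two (Theorem \ref{thm:undec}).

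Disconnected stability sets are familiar in feedback design. They occur in affine families of polynomials \cite{GP,BMM}, and sets of structured stabilizing gains can have exponentially many components \cite{FL}. Static output feedback stabilization was recently proved NP-hard \cite{Lo,ACNT,Liu}, with reductions in \cite{Lo,Liu} that produce affine families of polynomials. These constructions choose the directions in which the family varies, whereas in an interval polynomial the directions are the monomials. Also, those hardness results concern the existence of a stable member, while in our problem stable members are given. We know of no earlier universality or PSPACE-hardness result for the stable part even of an affine family of polynomials.

\medskip
{\bf Method.}
The bifurcation theorem of \cite{HBKR} and a passivity argument reduce the question to one about continuous families of polynomials without unstable roots. The main work is a universality construction in the spirit of Mn\"ev \cite{Mn}. We take a polynomial with $k$ pairs of imaginary roots and vary $k-1$ odd coefficients and some even ones. To move all $k$ pairs to the left, the odd coefficients must lie in a very small simplex. To leading order, its position is a linear function of the even coefficients, and it is non-empty when they satisfy a quadratic inequality. We prescribe these data by interpolation. The interval bounds on the odd coefficients then become arbitrary linear inequalities for the even ones.

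Section \ref{sec:prelim} fixes the terminology, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. The construction is carried out in Section \ref{sec:univ}, and the remaining proofs are in Section \ref{sec:rest}. The Appendix lists the facts quoted from semialgebraic geometry and complexity theory.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hopf bifurcation}

The parameter ranges over $B=[-2,2]^\nu$, and $|\alpha|$ is the maximum norm. In a selector \eqref{eq:ode}, $P_\alpha\in\fQ(\alpha)$ is continuous in $\alpha$, and $r$ is any continuous function with $r(\alpha,Y)=o(\|Y\|)$ as $Y\to0$, uniformly in $\alpha$.

For $\alpha$ in a segment, a {\it branch} is understood as in \cite[Definition 2.1]{HBKR}. It is a non-empty set of non-constant periodic solutions, with minimal periods in a compact subinterval of $(0,\infty)$, which together with the zero solutions forms a compact connected set of triples (parameter, period, solution).

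\begin{definition}
A selector {\it undergoes the Hopf bifurcation} if it has a branch over some segment in $B$. The bifurcation is {\it unavoidable} in $\fQ$ if every selector undergoes it.
\end{definition}

We need the following special case of \cite[Theorem 3.2]{HBKR}. It allows the critical root to slide along the imaginary axis.

\begin{proposition}\label{prop:hopf}
For $\alpha\in[\alpha_1,\alpha_2]$, let $P_\alpha(0)\ne0$, and let $\mu(\alpha)$ be a continuous simple non-real root of $P_\alpha$ with $\re\mu(\alpha_1)<0<\re\mu(\alpha_2)$. Suppose that for some $0<\delta<\min|\mu|$ and all $\alpha$:

(i) the half-annulus $\re\lambda\ge0$, $\big||\lambda|-|\mu(\alpha)|\big|\le\delta$ contains no roots of $P_\alpha$ other than $\mu(\alpha)$ and $\overline{\mu(\alpha)}$;

(ii) $P_\alpha(il\beta)\ne0$ if $\big|\beta-|\mu(\alpha)|\big|\le\delta$ and $l=2,3,\dots$

\noindent Then \eqref{eq:ode} has a branch over $[\alpha_1,\alpha_2]$.
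\end{proposition}

In the notation of \cite{HBKR}, the half-annuli form the domain $\mathcal P$, and the pairs $(\alpha,\beta)$ in (ii) form the disc $\mathcal D_1$.

\subsection{Interval polynomials and the Hermite--Biehler theorem}

Interval polynomials are real and monic, and their intervals may be single points. An interval polynomial is {\it rational} if all its endpoints are rational.

\begin{definition}
A polynomial $P$ is {\it Hurwitz} if all its roots have negative real parts, and {\it semistable} if none has a positive real part. It is {\it regular} if $P(0)\ne0$, its imaginary roots are simple, and it has no two roots $i\beta$, $il\beta$ with $\beta>0$ and an integer $l\ge2$.
\end{definition}

An interval polynomial $\cS$ is Hurwitz, or regular, if all its members are. We write $\cH(\cS)$ for the set of its Hurwitz members and $\cH_0(\cS)$ for the set of its semistable members.

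\begin{theorem}[Hermite--Biehler; see \cite{BCK}]\label{thm:HB}
For a real monic polynomial
\begin{equation}\label{eq:hg}
P(\lambda)=h(-\lambda^2)+\lambda g(-\lambda^2)
\end{equation}
of degree $2N$, the following are equivalent:

(a) $P$ is Hurwitz;

(b) $h$ has $N$ simple positive roots, and $gh'<0$ at each of them;

(c) $h(0)>0$, $g(0)>0$, $g$ has roots $0<\zeta_1<\dots<\zeta_{N-1}$, and $(-1)^jh(\zeta_j)>0$ for all $j$.
\end{theorem}

\begin{remark}\label{rem:semi}
A semistable $P$ is the limit of the Hurwitz polynomials $P(\lambda+\delta)$ as $\delta\downarrow0$. Hence, if its $h$ has $N$ simple positive roots, then $gh'\le0$ at them. Likewise, if its $g$ has $N-1$ simple positive roots, then $(-1)^jh(\zeta_j)\ge0$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Abstract criterion}

We impose two conditions on the system \eqref{eq:family}.

\medskip
\noindent{\bf (S1)} $\fQ(\alpha)$ is Hurwitz for $\alpha\in\partial B$.

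\medskip
\noindent{\bf (S2)} $\fQ(\alpha)$ is regular for $\alpha\in B$.

\begin{theorem}\label{thm:crit}
Assume {\bf (S1)} and {\bf (S2)}. The Hopf bifurcation is unavoidable in $\fQ$ if and only if there is no continuous family of semistable polynomials $P_\alpha\in\fQ(\alpha)$, $\alpha\in B$. If such a family exists, then some selector has no non-zero periodic solutions at all.
\end{theorem}

We apply this to a simple class of systems. Given an interval polynomial $\cS$ and a continuous map $\Gamma:\partial B\to\cH(\cS)$, put
\begin{equation}\label{eq:shrink}
\fQ_{\cS,\Gamma}(\alpha)=
\begin{cases}
\cS,&|\alpha|\le1,\\
(2-|\alpha|)\,\cS+(|\alpha|-1)\,\Gamma(2\alpha/|\alpha|),&1\le|\alpha|\le2.
\end{cases}
\end{equation}
For $\nu=1$, the box grows from the stable polynomial $\Gamma(-2)$ to $\cS$ and then shrinks to the stable polynomial $\Gamma(2)$. For any $\nu$, condition {\bf (S1)} holds, and each $\fQ_{\cS,\Gamma}(\alpha)$ lies in $\cS$ and has a Hurwitz member. Thus an unavoidable bifurcation in \eqref{eq:shrink} is always hidden.

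\begin{corollary}\label{cor:ext}
Let $\cS$ be regular. The Hopf bifurcation is unavoidable in $\fQ_{\cS,\Gamma}$ if and only if $\Gamma$ has no continuous extension $B\to\cH_0(\cS)$.
\end{corollary}

Indeed, a semistable family as in Theorem \ref{thm:crit} is such an extension. Conversely, an extension $\bar\Gamma$ gives the family $P_\alpha=\bar\Gamma(2\alpha/\max\{1,|\alpha|\})$.

\subsection{The stable part of an interval polynomial}

\begin{theorem}\label{thm:univ}
For every finite simplicial complex $K$ there is a regular rational interval polynomial $\cS$ such that $\cH(\cS)$ is homotopy equivalent to $K$.
\end{theorem}

\subsection{Detection of the hidden bifurcation}

\begin{theorem}\label{thm:pspace}
Let $\nu=1$. The following problem is PSPACE-complete: given a regular rational interval polynomial $\cS$ and rational polynomials $\Gamma(\pm2)\in\cH(\cS)$, decide whether the Hopf bifurcation is unavoidable in $\fQ_{\cS,\Gamma}$.
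\end{theorem}

Here the degree is part of the input, numbers are written in binary, and regularity is a promise on the input.

\begin{theorem}\label{thm:undec}
Let $\nu=2$. There is a fixed regular rational interval polynomial $\cS$ for which no algorithm decides, given a rational piecewise linear map $\Gamma:\partial B\to\cH(\cS)$, whether the Hopf bifurcation is unavoidable in $\fQ_{\cS,\Gamma}$.
\end{theorem}

\begin{remark}
Kharitonov's theorem decides in polynomial time whether $\cH(\cS)=\cS$. By Theorem \ref{thm:pspace}, the sufficient conditions of \cite{HBKR} cannot be completed to an exact test of the same cost unless $\mathrm P=\mathrm{PSPACE}$. Neither answer always has a short certificate unless $\mathrm{NP}=\mathrm{PSPACE}$.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Hidden bifurcation in order eight]\label{ex:eight}
Let $\cS$ consist of the polynomials
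\[
\lambda^8+\lambda^7+75\lambda^6+39\lambda^5+1781\lambda^4+b\lambda^3+14837\lambda^2+1200\lambda+a
\]
with $a\in[24335,39030]$ and $b\in[398,440]$. In \eqref{eq:hg},
\[
h(x)=x^4-75x^3+1781x^2-14837x+a,\qquad g(x)=1200-bx+39x^2-x^3.
\]
The triples $(4,15,20)$, $(5,10,24)$ and $(6,8,25)$ all have sum $39$ and product $1200$. This gives the table
\[
\begin{array}{c|c|c|c}
b&a&\text{roots of }g&\text{values of }h\text{ at these roots}\\\hline
440&24335&4,\ 15,\ 20&-11061,\quad 5,\quad -5\\
410&\text{any}&5,\ 10,\ 24&a-38410,\quad a-35270,\quad a-35256\\
398&39030&6,\ 8,\ 25&-780,\quad 14,\quad -20
\end{array}
\]
By Theorem \ref{thm:HB}(c), the first and last rows are Hurwitz. Take them as $\Gamma(-2)$ and $\Gamma(2)$. In the middle row $h(24)>h(10)$, whereas semistability requires $h(24)\le0\le h(10)$. So no path in $\cH_0(\cS)$ joins $\Gamma(-2)$ to $\Gamma(2)$.

Let us check regularity. For $b\in[398,440]$, the intermediate value theorem applied to $g(x)/x$ gives one root of $g$ in each of $[4,6]$, $[8,15]$ and $[20,25]$. An imaginary root $i\beta$ of a member of $\cS$ satisfies $g(\beta^2)=0$, and it is simple because $g'(\beta^2)\ne0$. A resonance would need $l=2$ and roots $\zeta$, $39-5\zeta$, $4\zeta$ of $g$ with $\zeta\in[5,6]$. Then $\zeta^2(39-5\zeta)=300$. But this function is concave on $[5,6]$, with end values $350$ and $324$.

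By Corollary \ref{cor:ext}, every selector of $\fQ_{\cS,\Gamma}$ undergoes the Hopf bifurcation. By compactness, conditions {\bf (S1)}, {\bf (S2)} and the instability at $b=410$ survive a small widening of all the intervals $J_i(\alpha)$. Hence so does the conclusion.
\end{example}

\begin{example}[Orders at most four]
Let $P=\lambda^n+\sum a_i\lambda^i$ with $n\le4$. The Hurwitz conditions are $a_i>0$, together with $a_0/(a_1a_2)<1$ if $n=3$, and
\[
\frac{a_1}{a_2a_3}+\frac{a_0a_3}{a_1a_2}<1
\]
if $n=4$. These conditions and the interval bounds are convex in the variables $\log a_i$. So every $\Gamma$ extends to $B$, and regular systems \eqref{eq:shrink} of order at most four have no hidden bifurcation. We leave the orders five, six and seven open.
\end{example}

\section{Proof of Theorem \ref{thm:univ}}\label{sec:univ}

\subsection{Reduction to a quadratic inequality on a polytope}\label{sec:red}

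Consider functions on $\R^m$ with rational coefficients,
\[
f_0(w)=b_0-\sum_{j=1}^m d_jw_j^2,\qquad f_i(w)=b_i+\ell_i(w),\quad i=1,\dots,s,
\]
where the $\ell_i$ are linear. Put
\[
G=\max_{0\le i\le s}f_i,\qquad X_c=\{w: G(w)\le c\},\qquad k=(s+3)m+1.
\]

\begin{proposition}\label{prop:real}
Given the $f_i$, an integer $R$ with $X_1\subset(-R,R)^m$, and a rational $\eps\in(0,1/2)$, one can compute in polynomial time an interval polynomial $\cS$ of degree $6k$, an affine map $\pi:\cS\to\R^m$, and a quadratic map $\sigma$ from $\R^m$ to polynomials, all rational, such that:

(i) $\cS$ is regular;

(ii) $\pi(\cH_0(\cS))\subset X_{2\eps}$;

(iii) $\sigma(w)\in\cH(\cS)$ and $\pi(\sigma(w))=w$ for $w\in X_0$.

\noindent If $\eps$ avoids a finite set depending on the $f_i$, then, with no claim on the running time, one can also ensure that

(iv) $\cH(\cS)$ is homotopy equivalent to $X_\eps$.
\end{proposition}

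Let us deduce Theorem \ref{thm:univ}. After barycentric subdivision, a set of vertices of $K$ spans a simplex exactly when every two of them span an edge. Number the vertices $1,\dots,m$. As in the Motzkin--Straus description of cliques \cite{MS}, we use a quadratic form: $K$ is the set
\begin{equation}\label{eq:K}
w_j\ge0,\qquad \sum_j w_j=1,\qquad \sum_{i<j,\ \{i,j\}\notin K}w_iw_j\le0.
\end{equation}
Write the equation as two inequalities and diagonalize the form by a rational linear change of variables. Then $K\cong X_0$ and $X_1$ is bounded. By {\bf (A1)} of the Appendix, $X_\eps$ is homotopy equivalent to $X_0$ for small $\eps$. Now apply (i) and (iv).

The rest of this section proves Proposition \ref{prop:real}.

\subsection{Encoding the linear inequalities}

Fix the nodes $x_j=k+j$, $j=1,\dots,k$, and put $d_j=0$ for $j>m$. Let $u_w$ be the polynomial of degree less than $m$ with $u_w(x_j)=w_j$ for $j\le m$. The coefficient of $x^i$ in a polynomial $v$ is denoted by $v_{[i]}$.

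\begin{lemma}\label{lem:psi}
One can compute in polynomial time a rational polynomial $\psi$ of degree at most $(s+2)m$ such that:

(a) $(\psi u_w)_{[im-1]}=\ell_i(w)$ for $i=1,\dots,s$ and all $w$;

(b) for $j\le m$, $\psi(x_j)=1$, and $\psi'(x_j)$ equals $12k$ if $d_j>0$ and $0$ otherwise;

(c) $\psi(x_j)\ge1$ for all $j\le k$.
\end{lemma}

\begin{proof}
Write $\ell_i(w)=\sum_{a=0}^{m-1}\ell_{ia}\,(u_w)_{[a]}$ and take
\[
\psi=\sum_{i,a}\ell_{ia}x^{im-1-a}+x^{sm}\Big(\chi(x)+\Lambda\prod_{j\le m}(x-x_j)^2\Big).
\]
The first sum gives (a), and the other terms do not affect these coefficients. Choose $\chi$ of degree less than $2m$ by Hermite interpolation to get (b). Then choose $\Lambda$ large enough for (c).
\end{proof}

Note that $\deg(\psi u_w)\le k-2$.

\subsection{The nominal polynomial}

For distinct points $p_j,q_j\in(x_j,x_j+\frac12]$, put
\[
D(x)=\prod_{j=1}^k(x_j-x),\qquad E(x)=\prod_{j=1}^k(p_j-x)(q_j-x).
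\]
The points $p_j$ and $q_j$ lie on the same side of every node, so $E(x_i)>0$ for all $i$. In the next lemma, the $p_j$ serve to interpolate $\psi$, and the $q_j$ adjust the weights of a quadratic form.

\begin{lemma}\label{lem:phi}
Given a rational $\tau>0$, one can compute in polynomial time rational points $p_j,q_j$ as above and rational numbers $\kappa,c_j>0$ such that
\[
\phi(x)=\sum_{j=1}^k\Big(\frac{c_j}{p_j-x}+\frac{\kappa^3}{q_j-x}\Big)
\]
satisfies, for all $j\le k$,
\begin{equation}\label{eq:e}
\phi(x_j)=\psi(x_j),\qquad |\kappa e_j-d_j|<\tau,\qquad\text{where}\quad
e_j=\frac{(\psi-\phi)'(x_j)}{D'(x_j)^2E(x_j)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $p_j=x_j+1/(8k\psi(x_j))$. First we interpolate $\psi$ at the nodes by $\phi_0=\sum c_j^0/(p_j-x)$. The conditions are
\[
c_i^0+\frac1{8k\psi(x_i)}\sum_{j\ne i}\frac{c_j^0}{p_j-x_i}=\frac1{8k},\qquad i=1,\dots,k.
\]
Since $|p_j-x_i|\ge1/2$ for $j\ne i$, the off-diagonal entries in each row have absolute sum less than $1/4$. So the matrix is invertible and $|8kc_j^0-1|\le1/3$. For $j\le m$ it follows that
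\[
0<\phi_0'(x_j)\le\tfrac43\big(8k+\tfrac12\big)<12k.
\]
By Lemma \ref{lem:psi}(b), $(\psi-\phi_0)'(x_j)$ has the sign of $d_j$ whenever $d_j\ne0$.

Put $q_j=x_j+\frac12$ if $d_j=0$, and $q_j=x_j+\kappa\rho_j$ otherwise, with $\rho_j>0$ to be chosen. As $\kappa\to0$, the terms $\kappa^3/(q_j-x)$ have values $O(\kappa^2)$ and derivatives $O(\kappa)$ at the nodes. Define the $c_j$ by $\phi(x_j)=\psi(x_j)$, a linear system with the same matrix as before. Then $c_j\to c_j^0>0$ and $\phi'(x_j)\to\phi_0'(x_j)$.

If $d_j=0$, then $E(x_j)$ has a positive limit, so $\kappa e_j\to0$. If $d_j\ne0$, then $E(x_j)/\kappa\to\rho_jE_j$, where $E_j>0$ is rational and does not depend on the $\rho_i$. The choice
\[
\rho_j=\frac{(\psi-\phi_0)'(x_j)}{d_jD'(x_j)^2E_j}>0
\]
gives $\kappa e_j\to d_j$.

Thus all the requirements hold for small $\kappa>0$. They follow from strict inequalities between rational functions of $\kappa$ whose degrees and coefficient lengths are polynomially bounded. By Cauchy's lower bound for the non-zero roots of a polynomial, one can take $\kappa=2^{-M}$ with $M$ polynomially bounded.
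\end{proof}

Put $h_*=DE$ and $g_*=h_*\phi$. Then $g_*$ is a polynomial of degree $3k-1$, and \eqref{eq:hg} defines from $h_*,g_*$ a monic polynomial of degree $6k$. The residues of $g_*/h_*=\phi$ are negative, so
\begin{equation}\label{eq:inactive}
g_*h_*'<0\quad\text{at all the points }p_j,\ q_j.
\end{equation}
At the nodes, both $h_*$ and $g_*$ vanish.

\subsection{The interval polynomial and its stable members}

Choose an integer $L$ such that the set $W$ of all $w$ for which the coefficients of $u_w$ lie in $[-L,L]$ contains $[-R,R]^m$. Choose an integer $L'$ that exceeds by more than $1$ all $|b_i|$ and the absolute values of all coefficients of $\psi u_w$, $w\in W$. Put
\[
Q_j(w)=e_ju_w(x_j)^2,\qquad Q=\sum_{j=1}^k Q_j,\qquad \gamma=(b_0-\eps)/\kappa .
\]
By \eqref{eq:e}, $b_0-\kappa Q\to f_0$ in $C^1(W)$ as $\tau\to0$. Fix $\tau$ so that
\begin{equation}\label{eq:Q}
|b_0-\kappa Q-f_0|\le\eps/2\quad\text{on }W.
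\end{equation}

Let $\eta>0$ be a small rational number, chosen last. Define $\cS$ as the set of polynomials \eqref{eq:hg} with
\begin{equation}\label{eq:box}
h=h_*+\eta u_w,\qquad g=g_*+\eta v+(-1)^k\eta^2\gamma x^{k-1},
\end{equation}
where $w\in W$, $\deg v\le k-2$, the coefficients of $v$ lie in $[-L',L']$, and
\begin{equation}\label{eq:bounds}
v_{[im-1]}\le\eps-b_i,\qquad i=1,\dots,s.
\end{equation}
Each restriction concerns one coefficient of $u_w$ or of $v$, so $\cS$ is a rational interval polynomial. Put $\pi(P)=w$. It is convenient to write
\begin{equation}\label{eq:z}
g=g_*+\eta\psi u_w+\eta^2z,\qquad \deg z\le k-1,\quad z_{[k-1]}=(-1)^k\gamma,
\end{equation}
so that $v=\psi u_w+\eta\,(z-(-1)^k\gamma x^{k-1})$.

For small $\eta$, every $h$ in \eqref{eq:box} has $3k$ simple real roots close to those of $h_*$. By \eqref{eq:inactive}, $gh'<0$ at the roots close to $p_j$ and $q_j$, for all members of $\cS$. Let $\xi_j$ be the root close to $x_j$, and let $\widetilde D=\prod_j(\xi_j-x)$. Since $E(x_j)>0$, the numbers $h'(\xi_j)$ and $\widetilde D'(\xi_j)$ have the same sign. Define
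\[
t_j=-\frac{g(\xi_j)}{\eta^2\widetilde D'(\xi_j)},\qquad j=1,\dots,k.
\]
By Theorem \ref{thm:HB} and Remark \ref{rem:semi}, a member of $\cS$ is Hurwitz exactly when all $t_j>0$, and a semistable member has all $t_j\ge0$.

We have $g_*(\xi_j)=\phi(\xi_j)h_*(\xi_j)=-\eta\phi(\xi_j)u_w(\xi_j)$. Hence \eqref{eq:z} gives
\begin{equation}\label{eq:t}
t_j=F_j(w)-\frac{z(\xi_j)}{\widetilde D'(\xi_j)},\qquad
F_j(w)=-\frac{(\psi-\phi)(\xi_j)\,u_w(\xi_j)}{\eta\,\widetilde D'(\xi_j)}.
\end{equation}
The root $\xi_j$ and the quantity $\eta^2F_j(w)$ are analytic functions of $\omega=\eta w$ near zero, and
\[
\xi_j-x_j=-\frac{u_\omega(x_j)}{D'(x_j)E(x_j)}+O(|\omega|^2).
\]
Since $\psi-\phi$ vanishes at $x_j$, we get $\eta^2F_j(w)=Q_j(\omega)+O(|\omega|^3)$. Therefore
\begin{equation}\label{eq:F}
F_j=Q_j+O(\eta)\quad\text{in }C^1(W).
\end{equation}

By Lagrange's interpolation formula, \eqref{eq:t} is equivalent to
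\begin{equation}\label{eq:lagr}
z(x)=\sum_{j=1}^k\big(F_j(w)-t_j\big)\frac{\widetilde D(x)}{x-\xi_j}.
\end{equation}
With $F=\sum F_j$, the condition on $z_{[k-1]}$ in \eqref{eq:z} becomes
\begin{equation}\label{eq:sum}
t_1+\dots+t_k=F(w)-\gamma .
\end{equation}

Let $\Delta$ be the simplex $\theta_j\ge0$, $\sum\theta_j=1$ in $\R^k$, and let $\Delta^\circ$ be its relative interior. For $(w,\theta)\in W\times\Delta$, substitute $t=(F(w)-\gamma)\theta$ into \eqref{eq:lagr}. The coefficients of the resulting $z$ and their first derivatives in $w$ are bounded uniformly in $\eta$. So the corresponding $v=v(w,\theta)$ equals $\psi u_w+O(\eta)$, and its coefficients lie in $[-L',L']$. Put
\[
\tilde f_0=b_0-\kappa F(w),\qquad \tilde f_i=b_i+v(w,\theta)_{[im-1]},\quad i=1,\dots,s.
\]
By \eqref{eq:F} and Lemma \ref{lem:psi}(a),
\begin{equation}\label{eq:close}
\tilde f_0=b_0-\kappa Q+O(\eta),\qquad \tilde f_i=f_i+O(\eta)\quad(i\ge1)
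\end{equation}
in $C^1(W)$, uniformly in $\theta$.

Now $\kappa(F-\gamma)=\eps-\tilde f_0$, and \eqref{eq:bounds} reads $\tilde f_i\le\eps$. Thus $P\mapsto(w,\,t/\sum t_j)$ is a homeomorphism of $\cH(\cS)$ onto
\begin{equation}\label{eq:Z}
Z=\{(w,\theta)\in W\times\Delta^\circ:\ \tilde f_0<\eps,\ \ \tilde f_i\le\eps\ \text{ for }i\ge1\}.
\end{equation}
In the same way, every semistable member of $\cS$ comes from a pair $(w,\theta)\in W\times\Delta$ with $\tilde f_i\le\eps$ for all $i\ge0$.

\subsection{Completion of the proof of Proposition \ref{prop:real}}

{\it Step I: Properties (i) and (ii).} All roots of $h$ are simple and lie in $(k,2k+1)$. So $P(0)=h(0)\ne0$. An imaginary root $i\beta$ of $P$ satisfies $h(\beta^2)=0$, and it is simple because $h'(\beta^2)\ne0$. The ratio of two roots of $h$ is less than $4$, so there are no resonances. This proves (i).

By \eqref{eq:Q} and \eqref{eq:close}, $|\tilde f_i-f_i|\le\eps$ for small $\eta$. The statement following \eqref{eq:Z} then gives (ii).

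\medskip
{\it Step II: Property (iii).} Define $\sigma(w)$ by $h=h_*+\eta u_w$ and by \eqref{eq:z} with
\[
z(x)=\sum_{j=1}^k\Big(Q_j(w)-\frac{Q(w)-\gamma}{k}\Big)\frac{D(x)}{x-x_j}.
\]
This $z$ has the required coefficient $z_{[k-1]}$, and $\sigma$ is quadratic and rational. Let $w\in X_0$. Then $v=\psi u_w+O(\eta)$ and $f_i(w)\le0$, so $\sigma(w)\in\cS$ for small $\eta$. By \eqref{eq:t} and \eqref{eq:F},
\[
t_j=(Q(w)-\gamma)/k+O(\eta).
\]
By \eqref{eq:Q}, $\kappa(Q(w)-\gamma)\ge\eps/2$. Hence all $t_j>0$, and $\sigma(w)$ is Hurwitz.

\medskip
{\it Step III: Running time.} Call a positive number {\it moderate} if its logarithm is bounded in absolute value by a fixed polynomial in the input length. The numbers $L,L',\tau$ can be taken of polynomial length, so it remains to show that a moderate $\eta$ suffices.

Let $4\varrho$ be the least distance between roots of $h_*$. It is moderate, and $|h_*|\ge\varrho^{3k}$ on the circles of radius $\varrho$ about these roots. For $\omega$ in a complex polydisc of moderate radius, $|u_\omega(x)|<\varrho^{3k}$ whenever $|x|\le2k+1$. By Rouch\'e's theorem, each circle then encloses exactly one root of $h_*+u_\omega$. These roots are holomorphic in $\omega$, are real for real $\omega$, and stay $2\varrho$ apart. The $\xi_j$ stay $3\varrho$ away from the poles of $\phi$.

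So the roots, $1/\widetilde D'(\xi_j)$ and $\eta^2F_j$ have moderate upper bounds on the polydisc. By Cauchy's inequalities, so do their derivatives of order at most three on the polydisc of half the radius. Thus every $O(\eta)$ above has a moderate constant. The margins with which these errors were compared, including those in \eqref{eq:inactive}, are moderate too. We may therefore take $\eta=2^{-M}$, where $M$ is a fixed polynomial in the input length.

\medskip
{\it Step IV: Property (iv).} Call $w$ critical if $0$ is in the convex hull of the gradients $\nabla f_i(w)$ over the indices $i$ with $f_i(w)=G(w)$. The critical points with a given set of such indices form a semialgebraic set. Along a smooth path in this set, these $f_i$ have a common derivative, which is zero by the convex hull condition. By {\bf (A1)}, $G$ takes finitely many values at critical points. Let $\eps$ be none of them.

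At each point of the compact set $\{G=\eps\}$, some direction strictly decreases all the $f_i$ that equal $\eps$. A partition of unity and compactness give $\delta>0$ and a smooth vector field $V$, compactly supported in $(-R,R)^m$, such that
\[
\nabla f_i(w)\cdot V(w)<-1\quad\text{whenever } w\in X_{\eps+2\delta}\text{ and }f_i(w)\ge\eps-2\delta.
\]
Take $\tau$, and then $\eta$, so small that $|\tilde f_i-f_i|<\delta$ and $|\nabla_w(\tilde f_i-f_i)\cdot V|<1$ for all $i$. Then
\[
X_{\eps-\delta}\times\Delta^\circ\subset Z\subset X_{\eps+\delta}\times\Delta^\circ .
\]
The forward flow of $V$ preserves each $X_c$ with $|c-\eps|\le\delta$, and takes $X_{\eps+\delta}$ into $X_{\eps-\delta}$ in time $2\delta$. With $\theta$ held fixed, it also preserves $Z$, since over $X_{\eps+\delta}$ each $\tilde f_i$ has a negative derivative along $V$ wherever $\tilde f_i=\eps$. Hence the inclusions $X_{\eps-\delta}\times\Delta^\circ\subset Z$ and $X_{\eps-\delta}\subset X_\eps$ are homotopy equivalences. As $\Delta^\circ$ is contractible, (iv) follows. \hfill$\Box$

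\section{Proof of Theorems \ref{thm:crit}, \ref{thm:pspace} and \ref{thm:undec}}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:crit}}

Suppose that a continuous semistable family $P_\alpha\in\fQ(\alpha)$ exists. Let $P_\alpha'$ be the derivative in $\lambda$, and take the selector
\[
P_\alpha(\partial)y=-\big(P_\alpha'(\partial)y\big)^3 .
\]
Since $P_\alpha'/P_\alpha=\sum1/(\lambda-\mu)$, summed over the roots, we have $\re(P_\alpha\overline{P_\alpha'})\ge0$ on the imaginary axis. For a periodic solution $y$, Parseval's identity over a period gives
\[
-\int\big(P_\alpha'(\partial)y\big)^4\,dt=\int P_\alpha(\partial)y\cdot P_\alpha'(\partial)y\,dt\ge0.
\]
So $P_\alpha'(\partial)y=0$ and $P_\alpha(\partial)y=0$. By {\bf (S2)}, $P_\alpha$ and $P_\alpha'$ have no common root on the imaginary axis. Hence all Fourier coefficients of $y$ vanish.

Now suppose that no such family exists, and take any selector. By {\bf (S1)}, there is a segment in $B$, parameterized by $\alpha\in[0,1]$, such that $P_0$ is Hurwitz and $P_1$ is not semistable. Let $\alpha_0$ be the infimum of the $\alpha$ for which $P_\alpha$ is not semistable. Then $P_\alpha$ is semistable for all $\alpha\le\alpha_0$.

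We claim that some $\delta>0$ has the following property. If $\alpha\le\alpha_0+\delta$ and $\mu$ is a root of $P_\alpha$ with $\re\mu\ge-\delta$, then $\mu$ is simple and non-real, $|\mu|>\delta$, and conditions (i), (ii) of Proposition \ref{prop:hopf} hold at $\alpha$.

Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, $\alpha\to\alpha_*\le\alpha_0$, and $\mu$ tends to a root $i\beta$ of the semistable polynomial $P_{\alpha_*}$. By {\bf (S2)}, $\beta\ne0$ and this root is simple. So eventually only (i) or (ii) can fail. A further root in the half-annulus would accumulate at $\pm i\beta$, contradicting simplicity. If (ii) fails, the integers $l$ are bounded, and the limit is a resonance of $P_{\alpha_*}$. This proves the claim.

Choose $\alpha_2\in(\alpha_0,\alpha_0+\delta]$ and a root $\mu$ of $P_{\alpha_2}$ with $\re\mu>0$. As $\alpha$ decreases, it continues as a simple root while $\re\mu\ge-\delta$. Since $P_0$ is Hurwitz, we reach in this way a value $\alpha_1$ with $\re\mu(\alpha_1)<0$. Proposition \ref{prop:hopf} gives a branch over $[\alpha_1,\alpha_2]$. \hfill$\Box$

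\subsection{Proof of Theorem \ref{thm:pspace}}

PSPACE is closed under complements. By Corollary \ref{cor:ext}, it is enough to consider the problem of whether a path in $\cH_0(\cS)$ joins $\Gamma(-2)$ to $\Gamma(2)$.

\medskip
{\it Step I: Membership.} A polynomial $P$ is semistable exactly when $P(\lambda+\delta)$ is Hurwitz for all small $\delta>0$. By the Routh--Hurwitz criterion, this means that each Hurwitz determinant of $P(\lambda+\delta)$ is a non-zero polynomial in $\delta$ whose lowest non-zero coefficient is positive. These coefficients are computed from those of $P$ by a division-free arithmetic circuit of polynomial size \cite{Be}. Introduce one variable for each gate. This gives a homeomorphic copy of $\cH_0(\cS)$, described by a formula of polynomial size with polynomials of degree at most two. Now apply {\bf (A2)}.

\medskip
{\it Step II: Hardness.} We reduce from {\bf (A3)}. Take a 3-CNF formula in $m$ variables and two satisfying assignments $w^\pm\in\{-1,1\}^m$, where $1$ means true. We may assume that the variables within each clause are distinct. Regard a literal as $w_j$ or $-w_j$. Let
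\[
f_0=m-1-\sum_j w_j^2 .
\]
Let the other $f_i$ be the functions $\pm w_j-1$ and, for each clause with $c$ literals, $2-c$ minus the sum of its literals. Apply Proposition \ref{prop:real} with $R=3$ and $\eps=1/(100m)$.

The set $X_0$ contains every satisfying assignment and every edge of the cube between two of them. Put $\Gamma(\pm2)=\sigma(w^\pm)$. If $w^-$ and $w^+$ are joined by a path of such edges, then $\sigma$ maps it to a path in $\cH(\cS)$.

Conversely, $\pi$ maps a path in $\cH_0(\cS)$ between $\Gamma(-2)$ and $\Gamma(2)$ to a path in $X_{2\eps}$ between $w^-$ and $w^+$. Let $w\in X_{2\eps}$. Then $|w_j|\le1+2\eps$, so $|w_j|\ge w_j^2-3\eps$. Together with $f_0(w)\le2\eps$, this gives, for every set $J$ of indices,
\[
\sum_{j\in J}(1-|w_j|)\le1+2\eps+5m\eps<3/2 .
\]
Hence at most one coordinate of $w$ is zero. Also, every clause has a strictly positive literal at $w$. Otherwise the sum of its literals would be less than $3/2-c$, whereas it is at least $2-c-2\eps$.

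Thus each closed orthant that meets $X_{2\eps}$ corresponds to a satisfying assignment, and two closed orthants that meet at a point of $X_{2\eps}$ differ in at most one sign. The path is connected and is covered by finitely many closed orthants. It therefore yields a sequence of satisfying assignments from $w^-$ to $w^+$ that changes one variable at a time. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:undec}}

Take the group in {\bf (A4)} and a finite connected complex $K$ with this fundamental group. Represent $K$ as $X_0$, as in Subsection \ref{sec:red}. By {\bf (A1)}, we can fix $\eps$ so that the inclusion $X_0\subset X_{2\eps}$ is a homotopy equivalence. By Proposition \ref{prop:real}, this inclusion factors as
\[
X_0\xrightarrow{\ \sigma\ }\cH(\cS)\subset\cH_0(\cS)\xrightarrow{\ \pi\ }X_{2\eps}.
\]
So a loop in $X_0$ is contractible exactly when its image under $\sigma$ is contractible in $\cH_0(\cS)$.

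Represent the generators by loops based at a vertex of $K$. The set $\cH(\cS)$ is relatively open in the rational box $\cS$. Hence the images of these loops are homotopic in $\cH(\cS)$, with the base point fixed, to polygonal loops with rational vertices. Fix these finitely many polygons.

Given a word in the generators, concatenate the corresponding polygons and their reverses to get a rational piecewise linear map $\Gamma:\partial B\to\cH(\cS)$. It extends to a map $B\to\cH_0(\cS)$ exactly when the word represents the identity. By Corollary \ref{cor:ext}, an algorithm for unavoidability would solve the word problem. \hfill$\Box$

\section{Appendix: semialgebraic sets and decision problems}

The following known results were used above.

\medskip
\noindent{\bf (A1) (Semialgebraic sets \cite{BCR,Du})} A semialgebraic set has finitely many connected components. Two points of one component are joined in it by a continuous path that is smooth outside finitely many points. If $G:\R^m\to\R$ is continuous and semialgebraic and $\{G\le1\}$ is compact, then the inclusion $\{G\le0\}\subset\{G\le c\}$ is a homotopy equivalence for all small $c>0$.

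\medskip
\noindent{\bf (A2) (Canny \cite{Ca})} Given a subset of $\R^m$ defined by a Boolean combination of rational polynomial equations and inequalities of degree at most two, and two rational points in it, one can decide in polynomial space whether a path in the set joins them. The dimension $m$ is part of the input.

\medskip
\noindent{\bf (A3) (Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP})} Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time.

\medskip
\noindent{\bf (A4) (Novikov and Boone; see \cite[Chapter 12]{Ro})} There is a finitely presented group for which no algorithm decides whether a given word in the generators represents the identity.

\end{document}
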